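# Joint M-Best-Diverse Labelings by Two Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint computation of $M$ diverse low-energy labelings of a binary submodular energy of arbitrary order. Kirillov, Shekhovtsov, Rother and Savchynskyy showed that, for concave node-wise diversity, this task splits into $M$ independent minimizations with explicitly shifted unary costs. Their general proof imports the existence of a nested optimum. It then combines a comparison lemma for parametric minimizers, a thresholding theorem and a decomposition of the objective into levels. We prove the full theorem from the definitions, without invoking any of these results. The proof takes the lexicographically largest optimal tuple and tests it against two exchanges. Uncrossing two labelings shows that the tuple is nested. Replacing one labeling shows that the $m$-th member of the tuple is the highest minimizer of the $m$-th shifted energy.

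## 1 Introduction

Many prediction tasks in vision and learning are solved by minimizing the energy of a graphical model. Since the model is imperfect, it often pays to return several labelings that have low energy and differ from each other. Batra et al. [2] produce such labelings greedily. Kirillov et al. [7] optimize all $M$ of them at once, which is known as the *joint $M$-best-diverse problem*.

For binary submodular energies and concave diversity, the coupling between the labelings can be removed. By the main theorem of Kirillov, Shekhovtsov, Rother and Savchynskyy [9, Theorem 2], each labeling of an optimal tuple can be computed on its own, from the original energy plus a linear term. The subject of this paper is a simpler proof of that theorem.

**Related work**

Two proofs are given in the supplement of [9]. Both rest on the result of [8] that some optimal tuple is nested. The first covers only pairwise energies and reduces the claim to the threshold theorem of Hochbaum [5]. The second covers the general case and is the closest earlier work. It rewrites the objective on nested tuples as a sum of $M$ separate energies. A comparison lemma of Topkis [11] then shows that minimizers of these energies can be chosen nested.

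Related thresholding theorems are known for total variation [4] and, more generally, for a separable convex function plus the Lovász extension [10] of a submodular function. The exposition of Bach [1, Propositions 22 and 23] likewise proves first that parametric minimizers are nested and then assembles a joint solution from them. More recent work on diverse solutions in distributive lattices [3, 6] also orders the tuple, but treats a different problem and reduces it to a single larger submodular or flow problem.

The tools used below are old. Our first exchange is standard uncrossing. It reproves the binary case of the nestedness result of [8], and the same operation appears in [3, Claim 3.3]. Choosing an extremal optimum is a customary way to avoid iterating it. Our second exchange shares with Hochbaum's threshold theorem [5] the idea of perturbing an optimum and bounding the change by a slope at the threshold.

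**Contribution**

• We give a short, self-contained proof of [9, Theorem 2]. It covers high-order energies, node-dependent diversity, non-strict concavity and the rule for ties.

• The simplification comes from comparing the optimum with a tuple that *need not be nested*. This makes the comparison lemma, the thresholding theorem and the decomposition into levels unnecessary. A single extremal choice then yields both nestedness and the rule for ties.

## 2 Background and Problem Definition

**Energy Minimization** Let $\mathcal V$ be a finite set of nodes. A *labeling* is a vector $\boldsymbol y\in\{0,1\}^{\mathcal V}$, and an *energy* is any function $E\colon\{0,1\}^{\mathcal V}\to\mathbb R$. The order $\le$, the minimum $\wedge$ and the maximum $\vee$ of labelings are taken node by node. The energy is *submodular* if for all labelings $\boldsymbol x,\boldsymbol y$

$$E(\boldsymbol x\wedge\boldsymbol y)+E(\boldsymbol x\vee\boldsymbol y)\le E(\boldsymbol x)+E(\boldsymbol y).\tag{1}$$

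A minimizer $\boldsymbol x$ of an energy is its *highest minimizer* if $\boldsymbol y\le\boldsymbol x$ for every minimizer $\boldsymbol y$.

**Node-Wise Diversity** Write $\{\boldsymbol y\}=(\boldsymbol y^1,\dots,\boldsymbol y^M)$ for a tuple of labelings. A diversity measure is *node-wise* and *permutation invariant* if it is a sum over $v\in\mathcal V$ of symmetric functions of $y_v^1,\dots,y_v^M$. A symmetric function of $M$ bits depends only on how many of them are zero. Such a measure therefore has the form

$$\Delta(\{\boldsymbol y\})=\sum_{v\in\mathcal V}\Delta_v(k_v),\qquad k_v=\bigl|\{m : y_v^m=0\}\bigr|,$$

with functions $\Delta_v\colon\{0,\dots,M\}\to\mathbb R$.

**Example 1** (Hamming distance diversity). *The sum of the Hamming distances over all pairs of labelings corresponds to $\Delta_v(k)=k(M-k)$.*

**Joint-DivMBest Problem** Given $\lambda>0$, the task is to minimize, over all $M$-tuples of labelings,

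$$J(\{\boldsymbol y\})=\sum_{m=1}^M E(\boldsymbol y^m)-\lambda\sum_{v\in\mathcal V}\Delta_v(k_v).\tag{2}$$

**Definition 1.** *A tuple is* nested *if $\boldsymbol y^1\le\boldsymbol y^2\le\dots\le\boldsymbol y^M$. Equivalently, $y_v^m=0$ holds exactly when $m\le k_v$.*

## 3 Joint M-Best-Diverse Problem as M Independent Minimizations

For $m=1,\dots,M$ define the slopes and the shifted energies

$$\gamma_v^m=\lambda\bigl(\Delta_v(m)-\Delta_v(m-1)\bigr),\qquad E_m(\boldsymbol y)=E(\boldsymbol y)+\sum_{v\in\mathcal V}\gamma_v^m\,y_v.\tag{3}$$

**Definition 2.** *The diversity measure is* concave *if the increments of each $\Delta_v$ are non-increasing, that is,*

$$\gamma_v^1\ge\gamma_v^2\ge\dots\ge\gamma_v^M\qquad\text{for all }v\in\mathcal V.\tag{4}$$

**Example 2.** *The Hamming distance diversity has $\gamma_v^m=\lambda(M-2m+1)$ and so satisfies (4).*

**Theorem 1** (Theorem 2 of [9]). *Let $E$ be a binary submodular energy, and let the diversity measure be node-wise, permutation invariant and concave. Then each $E_m$ has a highest minimizer, and the tuple of highest minimizers of $E_1,\dots,E_M$ is nested and minimizes (2).*

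The proof is given in Section 4. We also record two consequences, which play no part in that proof and are verified in the supplement. The first is a converse, and the second shows that the rule for ties matters only for nestedness.

**Corollary 1.** *Let the diversity be as in Theorem 1 and let $E$ be any energy, submodular or not. If a nested tuple $\{\boldsymbol z\}$ minimizes (2), then $\boldsymbol z^m$ minimizes $E_m$ for every $m$.*

**Corollary 2.** *Under the assumptions of Theorem 1, every tuple satisfies*

$$J(\{\boldsymbol y\})-\min J\le\sum_{m=1}^M\bigl(E_m(\boldsymbol y^m)-\min E_m\bigr).$$

*In particular, arbitrary minimizers of $E_1,\dots,E_M$ form a minimizer of (2), whether or not they are nested.*

## 4 Proof by Two Exchanges

*Proof of Theorem 1.* Fix an order of the nodes. Read each tuple as one binary number by writing $\boldsymbol y^M,\boldsymbol y^{M-1},\dots,\boldsymbol y^1$ in a row, most significant digit first. Let $\{\boldsymbol z\}$ be the minimizer of $J$ with the largest number. By this choice, for every $m$:

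$(\ast)$ If $\{\boldsymbol y\}$ minimizes $J$, agrees with $\{\boldsymbol z\}$ at all indices above $m$, and has $\boldsymbol y^m\ge\boldsymbol z^m$, then $\boldsymbol y^m=\boldsymbol z^m$.

**Uncrossing two labelings** For $i<j$, replace $\boldsymbol z^i$ by $\boldsymbol z^i\wedge\boldsymbol z^j$ and $\boldsymbol z^j$ by $\boldsymbol z^i\vee\boldsymbol z^j$. At each node the two labels are kept or swapped, so the diversity is unchanged. By (1) the total energy does not grow. The new tuple thus minimizes $J$, and $(\ast)$ gives $\boldsymbol z^i\vee\boldsymbol z^j=\boldsymbol z^j$. Hence $\{\boldsymbol z\}$ is nested.

**Replacing one labeling** Fix $m$, and let $\{\boldsymbol z'\}$ arise from $\{\boldsymbol z\}$ by putting an arbitrary labeling $\boldsymbol x$ in place of $\boldsymbol z^m$. Consider a node $v$ at which $\{\boldsymbol z\}$ has $k$ zeros. By nestedness they have the indices $1,\dots,k$. The term $-\lambda\Delta_v$ of (2) can change in only two cases, which we bound using (4):

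- If $z_v^m=0$ and $x_v=1$, then $m\le k$. One zero is lost, and the term changes by $\gamma_v^{k}\le\gamma_v^m$.
- If $z_v^m=1$ and $x_v=0$, then $m\ge k+1$. One zero is gained, and the term changes by $-\gamma_v^{k+1}\le-\gamma_v^m$.

So the change is at most $\gamma_v^m(x_v-z_v^m)$ at every node. Summing over the nodes and adding $E(\boldsymbol x)-E(\boldsymbol z^m)$ gives

$$0\le J(\{\boldsymbol z'\})-J(\{\boldsymbol z\})\le E_m(\boldsymbol x)-E_m(\boldsymbol z^m).\tag{5}$$

Since $\boldsymbol x$ was arbitrary, $\boldsymbol z^m$ minimizes $E_m$.

Finally, let $\boldsymbol y$ be any minimizer of $E_m$ and take $\boldsymbol x=\boldsymbol y\vee\boldsymbol z^m$. Linear functions satisfy (1) with equality, so $E_m$ is submodular and

$$E_m(\boldsymbol x)-E_m(\boldsymbol z^m)\le E_m(\boldsymbol y)-E_m(\boldsymbol y\wedge\boldsymbol z^m)\le0 .$$

By (5) the tuple $\{\boldsymbol z'\}$ minimizes $J$, and $(\ast)$ gives $\boldsymbol y\vee\boldsymbol z^m=\boldsymbol z^m$. Hence $\boldsymbol z^m$ is the highest minimizer of $E_m$, and the nested optimal tuple $\{\boldsymbol z\}$ is the one named in the theorem. $\square$

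## 5 Comparison with Earlier Proofs

Table 1: **Ingredients of the general proof in [9]** and what takes their place in Section 4.

| Ingredient | In [9] | In Section 4 |
| --- | --- | --- |
| A nested optimum exists | Theorem 1, imported from [8] | One uncrossing |
| Comparison of minimizers of two different energies | Lemma 1, after [11] | Not needed |
| Removal of the nestedness constraint | Theorem 3 | Not needed |
| Decomposition of the objective into levels with antitone differences | Section 8.3 | Sign check for one flipped label |
| Highest minimizers exist and are nested | Corollary 4, using [11] and Lemma 1 | Last paragraph, from (5) and $(\ast)$ |

**Source of the Saving** The proofs in [9] begin by restricting (2) to nested tuples. Independently computed labelings must then be shown to fit together into a chain, which is the job of the comparison lemma and the thresholding theorem.

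Problem (2) itself has no such constraint. Hence $\{\boldsymbol z'\}$ is a legitimate competitor even when $\boldsymbol x$ crosses the other labelings, and concavity gives the resulting error the right sign. For instance, take the Hamming distance diversity with $M=5$, and change the labels $(0,0,0,1,1)$ at a node into $(1,0,0,1,1)$. The diversity term changes by $\gamma_v^3=0$, while $E_1$ charges $\gamma_v^1=4\lambda$. Inequality (5) needs only that the charge is never too small. Nestedness of the highest minimizers is then inherited from $\{\boldsymbol z\}$.

**Convex-Analytic Route** One could also approach Theorem 1 through the Lovász extension. This requires convexity of the extension [10], followed by a thresholding theorem with its own comparison lemma. The version in [1, Section 6] assumes differentiable, strictly convex separable terms, so integer counts and ties would call for a further argument. Section 4 stays with the finite problem (2) and uses only (1) and (4).

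## 6 Conclusion and Outlook

The lexicographically largest minimizer of the Joint-DivMBest objective is exactly the tuple of highest minimizers of the shifted energies, and two exchanges suffice to see this. The first exchange works for any totally ordered label set. The second uses the fact that binary diversity depends on one count per node. A bound like (5) for other diversity measures would be a natural starting point for the multilabel case, which is raised as a question in [9].

# Supplementary Materials

## 7 Proofs of the Corollaries

*Proof of Corollary 1.* The derivation of (5) uses only (4) and the fact that $\{\boldsymbol z\}$ is a nested minimizer of $J$. Hence $E_m(\boldsymbol z^m)\le E_m(\boldsymbol x)$ for every labeling $\boldsymbol x$. $\square$

*Proof of Corollary 2.* We extend the telescoping identity of [9, Section 8.3] to an inequality for arbitrary tuples. Suppose that $\{\boldsymbol y\}$ has $k$ zeros at the node $v$. Then $\sum_m\gamma_v^m y_v^m$ is a sum of $M-k$ slopes, and by (4) the last $M-k$ slopes are the smallest. Therefore

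$$\sum_{m=1}^M\gamma_v^m y_v^m\ \ge\ \sum_{m=k+1}^M\gamma_v^m\ =\ \lambda\Delta_v(M)-\lambda\Delta_v(k),$$

with equality if $\{\boldsymbol y\}$ is nested. Summing over the nodes and adding the energies gives

$$J(\{\boldsymbol y\})+\lambda\sum_{v\in\mathcal V}\Delta_v(M)\le\sum_{m=1}^M E_m(\boldsymbol y^m).\tag{6}$$

The tuple $\{\boldsymbol z\}$ of Theorem 1 is nested, so it satisfies (6) with equality. It also has $J(\{\boldsymbol z\})=\min J$ and $E_m(\boldsymbol z^m)=\min E_m$ for all $m$. Subtracting this equality from (6) proves the claim. $\square$
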